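# Beyond the square root: Sparse time-frequency representations of all Sobolev signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which signals have a structured sparse representation in the union of a compactly supported orthonormal wavelet basis, with exactly $M$ vanishing moments, and a local cosine basis with a compactly supported $C^\infty$ window. We allow $O(2^{\gamma j})$ atoms in each time-frequency block of level $j$ and require square summable coefficients. For every $s>0$ the critical exponent is
$$\gamma^*(s)=\frac{2s+4M+1}{4s+4M+1}.$$
Above it, one fixed support carries an exact representation of every signal in $H^s(\mathbb R)$. Below it, a generic signal in $H^s(\mathbb R)$ has no such representation, whatever the support. Consequently the exponent $1/2$ in the recovery condition of Borup, Gribonval and Nielsen cannot be increased for any algorithm, and $2^{j/2+o(j)}$ atoms per block suffice to form a complete system in $L^2(\mathbb R)$.

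*Key words and phrases.* Sparse representation, time-frequency dictionaries, wavelets, local cosine basis, complete subdictionary, Sobolev space.

## 1. Introduction

Let $\mathbf\Phi=[\mathbf g_i]_{i\in F}$ be the union of an orthonormal wavelet basis $\{\phi_k\}\cup\{\psi_{j,k}\}_{j\ge0}$ and a local cosine basis $\{g_{n,m}\}$ of $L^2(\mathbb R)$. A *representation* of a signal $f$ is a sequence $S$ with
$$f=\mathbf\Phi(S)=\sum_i S_i\mathbf g_i,\qquad S\in\ell^2(F).$$
The time-frequency block with time index $n$ and level $j$ holds $2^j$ atoms of each basis. Identifying atoms with their indices, we measure a set $I\subseteq F$ by
$$N_j^\psi(I)=\sup_n\big|\{k:\psi_{j,k}\in I,\ 2^jn\le k<2^j(n+1)\}\big|,$$
$$N_j^g(I)=\sup_n\big|\{m:g_{n,m}\in I,\ 2^j\le m<2^{j+1}\}\big|,$$
and $N_j=\max(N_j^\psi,N_j^g)$. We say that $I$ *starts at level* $j_0$ if it contains no $\phi_k$, no $\psi_{j,k}$ with $j<j_0$, and no $g_{n,m}$ with $m<2^{j_0}$.

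For sufficiently regular bases, Borup, Gribonval and Nielsen [2] proved that pursuit algorithms recover any representation whose support starts at level $0$ and satisfies
$$\sum_{j\ge0}N_j\,2^{-j/2}<K,\tag{1}$$
where $K$ is a small constant. Earlier results for wavelets and sinusoids appear in [4]. Counting coefficients level by level is also central to later work on compressed sensing [1, 9]. In these results the signal is assumed to be sparse. We ask how much this assumption says about the signal: *for which growth of $N_j$ does every smooth signal have a sparse representation?*

The Haar–Walsh dictionary, which is the model example in [2], suggests that the answer is trivial. There the two bases span the same $2^j$-dimensional space at level $j$, and these spaces are mutually orthogonal. A generic signal therefore needs $N_j\ge2^{j-1}$, however fast its coefficients decay, and so does a complete subdictionary.

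Compactly supported wavelets and local cosines behave quite differently. A wavelet with finitely many vanishing moments has a small component at low frequencies. In [2] such interactions between blocks are error terms. We use them to build a signal out of a thin set of atoms of much higher level.

For $0<\alpha,\beta<1$, let $\Sigma_{\alpha,\beta}$ be the linear space of signals having a representation with $N_j^\psi=O(2^{\alpha j})$ and $N_j^g=O(2^{\beta j})$. The support may depend on the signal and may contain any of the atoms $\phi_k$, $g_{n,0}$. If $\psi$ has exactly $M$ vanishing moments, put
$$s^*(\alpha,\beta)=\frac{M+(1-\alpha)/2}{\alpha+\beta-1}-M\quad\text{if }\alpha+\beta>1,$$
and $s^*(\alpha,\beta)=\infty$ otherwise.

**Theorem 1.** *Assume that the wavelet is compactly supported with exactly $M$ vanishing moments and that the window is $C^\infty$ and compactly supported, as specified in Section 2.1. Let $0<\alpha,\beta<1$.*

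(i) *Let $s>s^*(\alpha,\beta)$ and $j_0\ge0$. There are a set $I$ starting at level $j_0$, with*
$$N_j^\psi(I)\le2^{\alpha j},\qquad N_j^g(I)\le2^{\beta j}\qquad(j\ge0),$$
*and a bounded linear map $T:H^s(\mathbb R)\to\ell^2(I)$ such that $f=\mathbf\Phi(Tf)$ for all $f\in H^s(\mathbb R)$.*

(ii) *Some compactly supported function belongs to $H^s(\mathbb R)$ for all $s<s^*(\alpha,\beta)$ but not to $\Sigma_{\alpha,\beta}$. For $0\le s<s^*(\alpha,\beta)$, the set $\Sigma_{\alpha,\beta}\cap H^s$ is meagre in $H^s$.*

In particular, $C_c^\infty(\mathbb R)\subset\Sigma_{\alpha,\beta}$ if and only if $\alpha+\beta>1$. For $\alpha=\beta=\gamma$, solving $s^*=s$ gives the exponent $\gamma^*(s)$ of the abstract. It is less than $1$ for every $s>0$, and it decreases to the exponent $1/2$ of (1) as $s\to\infty$.

We know of no earlier result of this kind for a pair of orthonormal bases. Two related theories should be mentioned. A Menshov spectrum is a set of frequencies, possibly very sparse, on which every measurable function has a trigonometric expansion [7]. Those expansions converge almost everywhere, and they cannot have $\ell^2$ coefficients in general. Our passage to high frequencies is in the spirit of the products $P(t)Q(rt)$ used there. Fourier uniqueness pairs [8, 11] determine a function from discrete values of $f$ and $\hat f$. The dual form (11) of Theorem 1(i) is an analogue for basis coefficients.

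Our proofs borrow the Dirac comb [5], digit counting of Erdős–Kahane type for self-similar measures (see [10]), and Maurey's empirical method (see [3, 12]).

## 2. Thin sets of wavelets and local cosines

**2.1. Basis functions.** All signals and coefficients are real, and $\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}dx$. Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis $(V_j)$. We write $\phi_k=\phi(\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$. We assume that $\phi,\psi$ are bounded and supported in $[-\lambda,\lambda]$, that $\psi\in H^\sigma$ for some $\sigma\in(0,1)$, and that for some $M\ge1$
$$\int x^i\psi=0\quad(0\le i<M),\qquad\int x^M\psi\ne0.$$
The window $g$ is $C^\infty$, is supported in $[-\frac12,\frac32]$, and satisfies $\sum_ng(x-n)^2=1$. The functions
$$g_{n,m}(x)=\sqrt2\,g(x-n)\cos\big(2\pi\omega_m(x-n)\big),\qquad\omega_m=\tfrac{2m+1}4,$$
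with $n\in\mathbb Z$ and $m\ge0$, are assumed to form an orthonormal basis; see [6]. Throughout,
$$\theta=\alpha+\beta-1,\qquad\tau=M+\tfrac{1-\alpha}2.$$
Constants may depend on the bases and on fixed parameters, but not on the levels.

**2.2. Sketch of the mechanism.** The following heuristic explains $s^*$ and is not used in the proofs. In a block of level $J$, take $2^{\alpha J}$ wavelets and $2^{\beta J}$ cosines. Their squared inner products add up to at most about $2^{\theta J}$, so the two spans nearly share at most that many directions. In these directions the cosines can cancel the wavelets, leaving only their low-frequency part. Level $J$ can thus serve frequencies up to about $2^{\theta J}$.

The vanishing moments make this cost a factor $2^{M(1-\theta)J}$ in the coefficients. Using only a fraction $2^{-(1-\alpha)J}$ of the positions costs a further $2^{(1-\alpha)J/2}$. The product is $(2^{\theta J})^{s^*}$.

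**2.3. Three lemmata.** The results of this subsection are proved in Appendix A. The first is mostly standard.

**Lemma 1.** *For every $b>0$ and $f\in L^2$,*
$$\sum_n|\langle f,g_{n,m}\rangle|^2\le C_b\int|\hat f(\xi)|^2\big(1+\big||\xi|-\omega_m\big|\big)^{-b}d\xi.\tag{2}$$
*For $s\ge0$ we have $\|f\|_{H^s}^2\asymp\sum_{n,m}(1+m)^{2s}|\langle f,g_{n,m}\rangle|^2$. Moreover, $\int g_{0,m}\ne0$ for infinitely many $m$.*

The second lemma supplies a function that is exactly sparse in wavelets and has a nearly sparse spectrum.

**Lemma 2.** *Let $0<\alpha<1$, $\beta>1-\alpha$ and $A>0$. There is a bounded, compactly supported function $\Psi$ with the following properties.*

(a) *$\Psi\perp V_0$, and for each $l\ge0$ at most $C2^{\alpha l}$ of the numbers $\langle\Psi,\psi_{l,k}\rangle$ are nonzero.*

(b) *For some $c>0$, $|\hat\Psi(\xi)|\ge c|\xi|^M$ when $|\xi|\le c$.*

(c) *For $R\ge1$, the set $\{|\xi|\le R:|\hat\Psi(\xi)|>R^{-A}\}$ is covered by $CR^\beta$ unit intervals.*

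The third lemma concerns primitives of sparse wavelet series. Let $\Theta$ be the $M$-fold primitive of $\psi$ supported in $[-\lambda,\lambda]$. For $u\in L^2$ and $l\ge0$ put
$$w_l=2^{-Ml}\sum_k\langle u,\psi_{l,k}\rangle\,2^{l/2}\Theta(2^l\cdot-k),$$
so that $\|w_l\|_2\le C2^{-Ml}\|u\|_2$. Let $w_{-1}$ be the $M$-fold primitive, based at $0$, of the projection of $u$ on $V_0$. Then $Wu=\sum_{l\ge-1}w_l$ is linear in $u$ and satisfies
$$(Wu)^{(M)}=u,\qquad\|Wu\|_{L^1[-R,R]}\le C_R\|u\|_2.$$
Fix $\varphi_0,\dots,\varphi_{M-1}\in C_c^\infty(0,1)$ with $\int x^{i}\varphi_{i'}=\delta_{ii'}$ for $0\le i,i'<M$, and put
$$y_{n,m}(u)=(1+m)^{-M}\langle u,g_{n,m}\rangle.$$

**Lemma 3.** *Fix $B>0$ and integers $R,t\ge1$. Let $L\ge1$ be an integer and $J=tL$. For each $l\in\{L,2L,\dots,J\}$ there is a matrix $A_l$ with at most $C2^l$ rows, with entries bounded by $C$, and with columns indexed by*
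$$-R-1\le n\le R,\qquad0\le m<2^{l+L},$$
*such that the following holds. If $\|u\|_2\le B$ and the wavelet coefficients of $u$ satisfy $N_j^\psi\le B2^{\alpha j}$ for all $j$, then*
$$\|Wu\|_{L^1[-R,R]}\le C2^L\Big(\max_l2^{-(1-\alpha)l}\|A_ly(u)\|_\infty+\max_i|\langle Wu,\varphi_i\rangle|+2^{-\tau J}\Big).\tag{3}$$
*The constant $C$ does not depend on $L$.*

**2.4. A support that carries every Sobolev signal.**

*Proof of Theorem 1(i).* Let $\theta>0$, $s>s^*$ and $0<\varepsilon<1$. It suffices to prove the statement with the bounds
$$N_j^\psi(I)\le C(1+j)2^{\alpha j},\qquad N_j^g(I)\le C(1+j)2^{(\beta+2\varepsilon)j},\tag{4}$$
where $C$ is independent of $j_0$. Indeed, $s^*$ is continuous where it is finite, so we may apply this with slightly smaller $\alpha,\beta$, a small $\varepsilon$ and a larger $j_0$.

Put $A=s+(M+2)/\alpha$, and take $\Psi$ from Lemma 2 with $2A/\varepsilon$ in place of $A$. For an integer $J$ let $a=\lfloor\alpha J\rfloor$. Since $\theta<\alpha<1$, all large $J$ satisfy
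$$2^{\theta J}\le2^{a-2},\quad2^{\varepsilon a}\le2^{a-2},\quad2^{(\theta-1)J}\le c,\quad2^{J-a}>\operatorname{diam}\operatorname{supp}\Psi.$$
We consider only such $J$.

*Step 1: a wavelet comb.* Suppose that $\hat f$ is supported in $\{\delta\le|\xi|\le2^{\theta J}\}$, where $0<\delta<1$. Define $\hat h(\xi)=\hat f(\xi)/\hat\Psi(2^{-J}\xi)$ and
$$U_Jf(x)=2^{J-a}\sum_{k\in\mathbb Z}h(2^{-a}k)\,\Psi(2^Jx-2^{J-a}k).$$
By Poisson summation,
$$\widehat{U_Jf}(\xi)=\hat\Psi(2^{-J}\xi)\sum_{\nu\in\mathbb Z}\hat h(\xi-2^a\nu).\tag{5}$$
The term $\nu=0$ is $\hat f$. The translates of $\Psi$ have disjoint supports, and $\sum_k|h(2^{-a}k)|^2=2^a\|h\|_2^2$. Together with Lemma 2(b), this gives
$$\|U_Jf\|_2=2^{(J-a)/2}\|\Psi\|_2\|h\|_2,\qquad\|h\|_2\le C2^{MJ}\big\||\xi|^{-M}\hat f\big\|_2.\tag{6}$$

By Lemma 2(a), $U_Jf$ involves only wavelets of levels $j\ge J$. At level $j$ their indices lie in $C2^{\alpha(j-J)}$ fixed residue classes modulo $2^{j-a}$. Each class has $2^a$ members in a block. So $U_Jf$ is supported on a set that is independent of $f$ and has $N_j^\psi\le C2^{\alpha j}$.

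*Step 2: the cosines.* For $\nu\ge1$ let
$$\xi_\nu=2^a\nu,\qquad\Gamma_\nu=\big\{\xi:\big||\xi|-\xi_\nu\big|\le2^{\theta J}\big\}.$$
Call $\nu$ *active* if $|\hat\Psi(2^{-J}\xi)|>\xi_\nu^{-A}$ for some $\xi\in\Gamma_\nu$. Let
$$\Lambda_J=\{m:|\omega_m-\xi_\nu|\le2^{\theta J}+\xi_\nu^\varepsilon\text{ for some active }\nu\}.$$
Here $\xi_\nu/2\le\omega_m$, so every $m\in\Lambda_J$ is at least $2^a$. Only those $\nu$ with $\xi_\nu\le2^{j+1}$ contribute to $\Lambda_J\cap[2^j,2^{j+1})$, and each contributes at most $C2^{\theta J+\varepsilon j}$ elements.

If $j-J\le\varepsilon j$, we count all these $\nu$ and obtain at most
$$C2^{j-\alpha J+\theta J+\varepsilon j}=C2^{\beta j+(1-\beta)(j-J)+\varepsilon j}\le C2^{(\beta+2\varepsilon)j}$$
elements. If $j-J>\varepsilon j$, take $R=2^{j-J+2}$. Then $2^{-J}\Gamma_\nu\subset[-R,R]$ and $R^{-2A/\varepsilon}\le2^{-2Aj}\le\xi_\nu^{-A}$. By Lemma 2(c), at most $CR^\beta2^{J-a}$ of these $\nu$ are active. They contribute at most
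$$C2^{\beta(j-J)+(1-\alpha)J+\theta J+\varepsilon j}=C2^{(\beta+\varepsilon)j}$$
elements. In both cases
$$|\Lambda_J\cap[2^j,2^{j+1})|\le C2^{(\beta+2\varepsilon)j}.$$

*Step 3: the remainder.* Let $Q_J$ be the orthogonal projection on the closed span of $\{g_{n,m}:n\in\mathbb Z,\ m\in\Lambda_J\}$. By (5),
$$z:=U_Jf-f=\sum_{\nu\ge1}z_\nu,$$
where $z_\nu$ has spectrum in $\Gamma_\nu$ and $\|z_\nu\|_2\le C\|h\|_2$. We claim that
$$\|(1-Q_J)z_\nu\|_{H^s}\le C\xi_\nu^{s-A}\|h\|_2.$$
If $\nu$ is not active, then $\|z_\nu\|_2\le C\xi_\nu^{-A}\|h\|_2$, and $1-Q_J$ is uniformly bounded on $H^s$ by Lemma 1. If $\nu$ is active, $\xi\in\Gamma_\nu$ and $m\notin\Lambda_J$, then $d_m=||\xi|-\omega_m|$ satisfies $d_m\ge\xi_\nu^\varepsilon$ and $1+m\le C\xi_\nu(1+d_m)$. With $b=2s+2+2A/\varepsilon$ we get
$$\sum_{m\notin\Lambda_J}(1+m)^{2s}(1+d_m)^{-b}\le C\xi_\nu^{2s-2A},$$
and the claim follows from Lemma 1. Summing over $\nu$ and using (6),
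$$\|(1-Q_J)z\|_{H^s}\le C2^{-(M+2)J}\|h\|_2\le C\delta^{-M}2^{-2J}\|f\|_2.\tag{7}$$

*Step 4: an exact representation.* Choose $m_0\ge2^{j_0}$ with $\int g_{0,m_0}\ne0$. Then choose $\delta<\frac12$ such that $\hat g_{0,m_0}$ has no zero in $[-\delta,\delta]$. For $f\in H^s$ let $U_0f=\sum_nc_ng_{n,m_0}$, where $\sum_n c_ne^{-2\pi in\xi}$ equals $\hat f/\hat g_{0,m_0}$ on $[-\delta,\delta]$ and vanishes on the rest of $[-\frac12,\frac12]$. Then $\|U_0f\|_{H^s}\le C'\|f\|_2$, and $f-U_0f$ has no spectrum in $(-\delta,\delta)$. Constants $C'$ may depend on $m_0$ and $\delta$.

For a large $J_0$, write $f-U_0f=\sum_{J\ge J_0}f_J$. Here $f_{J_0}$ has spectrum in $\{\delta\le|\xi|\le2^{\theta J_0}\}$, and for $J>J_0$ the piece $f_J$ has spectrum in $\{2^{\theta(J-1)}\le|\xi|\le2^{\theta J}\}$. Put $z_J=U_Jf_J-f_J$. For $J>J_0$, (5) and (6) give
$$\|z_J\|_2\le\|U_Jf_J\|_2\le C2^{(\tau-M\theta)J}\|f_J\|_2\le C'2^{-\theta(s-s^*)J}\|f\|_{H^s}.$$
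The single term $J=J_0$ is also bounded by a multiple of $\|f\|_{H^s}$.

Let $I$ consist of the wavelets from Step 1 for all $J\ge J_0$, together with the cosines with $m\in\{m_0\}\cup\bigcup_{J\ge J_0}\Lambda_J$. At most $C(1+j)$ values of $J$ contribute to level $j$, so (4) holds. The set $I$ starts at level $j_0$ once $\alpha J_0\ge j_0$.

Take the wavelet coefficients of $\sum_JU_Jf_J$ and the cosine coefficients of $U_0f-\sum_JQ_Jz_J$. This defines a bounded linear map $T_0:H^s\to\ell^2(I)$ with
$$\mathbf\Phi(T_0f)=f+Ef,\qquad Ef=\sum_{J\ge J_0}(1-Q_J)z_J.$$
By (7), $\|E\|_{H^s\to H^s}\le C'2^{-2J_0}\le\frac12$ for large $J_0$. The map $T=T_0(1+E)^{-1}$ has the required properties. □

**2.5. Signals that no support can carry.** For $B\ge1$, let $\mathcal K_B$ be the set of signals $\mathbf\Phi(S)$ with $\|S\|_2\le B$ whose support satisfies $N_j^\psi\le B2^{\alpha j}$ and $N_j^g\le B2^{\beta j}$ for all $j$. These sequences $S$ form a weakly compact set, so $\mathcal K_B$ is closed in $L^2$. Also $\Sigma_{\alpha,\beta}=\bigcup_B\mathcal K_B$.

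We use Maurey's lemma in the following form. Given at most $P$ vectors in a cube $[-1,1]^{P'}$, with $P'\le P$ and $P\ge2$, and given an integer $k\ge1$, their absolutely convex hull splits into
$$\text{at most }(2P+1)^k\text{ sets of }\ell^\infty\text{-diameter at most }C\sqrt{(\log P)/k}.\tag{8}$$
Indeed, each point of the hull is the mean of a random vector equal to $0$ or to $\pm$ one of the given vectors. By Hoeffding's inequality, the average of $k$ independent copies lies within $\sqrt{2\log(4P)/k}$ of the mean with positive probability.

**Theorem 2.** *Let $0\le s<s^*(\alpha,\beta)$ and $B\ge1$. For $e\in\{\pm1\}^{2^j}$ put*
$$f_e=2^{-(s+1/2)j}\sum_{2^j\le m<2^{j+1}}e_m\,g_{0,m}.$$
*As $j\to\infty$, at most $2^{o(2^j)}$ of the signals $f_0+f_e$ lie in $\mathcal K_B$, uniformly in $f_0\in L^2$.*

*Proof.* Since $s<s^*$, we can choose $\rho>1$ and then $\varepsilon>0$ such that
$$\max(\alpha,\theta\rho)\le1-5\varepsilon,\qquad\tau\rho\ge s+M+2\varepsilon.$$
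Fix an integer $t>\rho/\varepsilon$, and set
$$L=\lceil\rho j/t\rceil,\qquad J=tL,\qquad k=\lceil2^{(1-\varepsilon)j}\rceil.$$
For large $j$ we have $L\le\varepsilon j$, $\rho j\le J\le\rho j+t$ and $Jk=o(2^j)$.

For each $e$ with $f_0+f_e\in\mathcal K_B$, fix a representation as in the definition of $\mathcal K_B$. Let $u_e$ be its wavelet part, including scaling functions, and $v_e$ its cosine part. A difference
$$u=u_e-u_{e'}=f_e-f_{e'}-v_e+v_{e'}\tag{9}$$
satisfies the hypotheses of Lemma 3 with $2B$. For each $n$, the number of $m<2^{l+L}$ with $y_{n,m}(u)\ne0$ is at most $Cn_l$, where
$$n_l=2^{\beta(l+L)}+\min(2^{l+L},2^j).$$
The minimum is at most $2^{(1-\alpha)(l+L)}2^{\alpha j}$. Hence, for $0\le l\le J$,
$$2^{-(1-\alpha)l}n_l\le2^L(2^{\theta l}+2^{\alpha j})\le C2^{L+(1-5\varepsilon)j}.\tag{10}$$

We split the sign vectors into classes repeatedly. Say that a class has *$R$-diameter* at most $D$ if $\|Wu\|_{L^1[-R,R]}\le D$ for all differences (9) within it. Consider a class of $(R+2)$-diameter at most $D$.

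*Step 1: the cosine coefficients.* We have
$$y_{n,m}(u)=\int Wu\cdot G_{n,m},\qquad G_{n,m}=(-1)^M(1+m)^{-M}g_{n,m}^{(M)}.$$
For $-R-1\le n\le R$ and $m<2^{2J}$, these test functions are supported in $[-R-2,R+2]$, are bounded by $C$, and have derivatives bounded by $C2^{2J}$.

Fix $e'$ in the class, and round the argument of $G_{n,m}$ to the grid $2^{-3J}\mathbb Z$. Up to an error $C2^{-J}D$ in each coordinate, $y(u_e-u_{e'})$ lies in $CD$ times the absolutely convex hull of $C2^{3J}$ fixed vectors with entries in $[-1,1]$. By (8), the class splits into at most $2^{CJk}$ subclasses within which all differences satisfy
$$|y_{n,m}(u)|\le D':=CD\sqrt{J/k}\qquad(-R-1\le n\le R,\ m<2^{2J}).$$

*Step 2: the primitives.* Fix one subclass and a member $e'$ of it. By the sparsity of $y$, the vector $A_ly(u_e-u_{e'})$ lies in $Cn_lD'$ times the absolutely convex hull of the columns of $A_l$. Apply (8) for each of the $t$ values of $l$. Also divide the ranges of the $M$ numbers $\langle W(u_e-u_{e'}),\varphi_i\rangle$, which are bounded by $CD$, into $k$ equal parts. We obtain at most $2^{CJk}$ smaller classes within which
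$$\|A_ly(u)\|_\infty\le Cn_lDJ/k,\qquad|\langle Wu,\varphi_i\rangle|\le CD/k.$$
By (3) and (10), their $R$-diameter is at most
$$C2^{2L+(1-5\varepsilon)j}DJ/k+C2^{L-\tau J}\le2^{-\varepsilon j}D+C2^{L-\tau J}$$
for large $j$.

*Step 3: counting.* Let $r=\lceil\tau\rho/\varepsilon\rceil$. The whole family has bounded $(3+2r)$-diameter. After $r$ rounds of Steps 1 and 2 we have at most $2^{CJk}$ classes, each of $3$-diameter at most
$$C2^{(\varepsilon-\tau\rho)j}\le C2^{-(s+M+\varepsilon)j}.$$
Apply Step 1 once more, with $R=1$. There are still at most $2^{CJk}$ classes, and within each of them
$$|y_{0,m}(u)|\le C\sqrt J\,2^{-(s+M+1/2+\varepsilon/2)j}\qquad(2^j\le m<2^{j+1}).$$
If $e_m\ne e'_m$ and $g_{0,m}$ occurs in neither $v_e$ nor $v_{e'}$, then (9) gives
$$|y_{0,m}(u)|\ge2^{1-M}2^{-(s+M+1/2)j}.$$
This is impossible for large $j$. Hence two members of a class differ in at most $2B2^{\beta j}$ places, and a class has at most $2^{Cj2^{\beta j}}$ members. The total is at most $2^{CJk+Cj2^{\beta j}}=2^{o(2^j)}$. □

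*Proof of Theorem 1(ii).* Take $0\le s_i<s^*$ increasing to $s^*$. Choose $j_1<j_2<\cdots$ so that, with $(s,B,j)=(s_i,i,j_i)$, the proportion of sign vectors counted in Theorem 2 is at most $1/i$.

Let $f$ be the sum over $i$ of the corresponding functions $f_e$, with independent uniform signs. It is supported in $[-\frac12,\frac32]$, and by Lemma 1 it belongs to $H^s$ for all $s<s^*$. Conditioning on the signs outside level $j_i$ gives $\mathbb P(f\in\mathcal K_i)\le1/i$. The sets $\mathcal K_i$ increase, so almost surely $f\notin\Sigma_{\alpha,\beta}$.

For $0\le s<s^*$, each closed set $\mathcal K_i\cap H^s$ therefore lies in a proper subspace of $H^s$ and has empty interior. □

**2.6. Recovery and completeness.** We first return to condition (1).

**Corollary 1.** *Let $\frac12<\gamma<1$ and $K>0$. Every Schwartz function has a representation whose support starts at level $0$ and satisfies $\sum_jN_j2^{-\gamma j}<K$. Any signal with one such representation has infinitely many.*

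*Proof.* Take $\frac12<\gamma'<\gamma$ and apply Theorem 1(i) with $\alpha=\beta=\gamma'$. For large $j_0$, the sum $\sum_{j\ge j_0}(2^{\gamma'j}+1)2^{-\gamma j}$ is as small as we wish. This proves the first assertion.

Some atom $g_{0,m}$ of level $j_0$ lies outside $I$. Subtracting $Tg_{0,m}$ from its trivial representation gives a nonzero $Z$ with $\mathbf\Phi(Z)=0$, supported in $I\cup\{g_{0,m}\}$. If $j_0$ is large, adding any multiple of $Z$ to a given representation preserves the strict inequality. □

So no algorithm can recover all representations satisfying (1) with a larger exponent.

Theorem 1(i) also has a dual form. Since $\langle f,h\rangle=\sum_{i\in I}(Th)_i\langle f,\mathbf g_i\rangle$ for $h\in H^s$, we have
$$\|f\|_{H^{-s}}^2\le\|T\|^2\sum_{i\in I}|\langle f,\mathbf g_i\rangle|^2\qquad\text{for all }f\in L^2(\mathbb R).\tag{11}$$
Thus the coefficients indexed by $I$ determine every signal, sparse or not.

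**Corollary 2.** *There is a set $I$ with $N_j(I)\le2^{j/2+o(j)}$ whose atoms are complete in $L^2(\mathbb R)$, even after all atoms below any given level are removed. On the other hand, there is $c>0$ such that no set starting at level $0$ with $N_j\le c2^{j/2}$ for all $j$ is complete.*

*Proof.* Let $(f_i)_{i\ge1}$ be a sequence of Schwartz functions dense in $L^2$, and put $\gamma_i=\frac12+\frac1{i+2}$. Given $j_i$, Theorem 1(i) provides a finite set $I_i$, starting at level $j_i$ and with $N_j(I_i)\le2^{\gamma_ij}$, whose span comes within $1/i$ of $f_i$. Choose $j_{i+1}>j_i$ above all levels in $I_i$. Then $I=\bigcup_iI_i$ has the stated properties.

The second assertion follows from a standard argument of the type used in [5, 2]. Suppose $N_j\le2c2^{j/2}$. Let $P_j$ and $Q_j$ project on the selected wavelets and cosines of level $j$, and put $P=\sum P_j$, $Q=\sum Q_j$. Since $|\langle\psi_{j,k},g_{n,m}\rangle|\le C2^{-j/2}$, compact support and Schur's test give
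$$\|P_jQ_{j+d}\|\le C(2^{-j}N_jN_{j+d})^{1/2}\le Cc2^{d/4}.$$
As $\psi\in H^\sigma$ has compact support, $\|P_jf\|_{H^\sigma}\le C2^{\sigma j}\|f\|_2$. By Lemma 1, $\|P_jQ_{j+d}\|\le C2^{-\sigma d}$. Hence
$$\|PQ\|\le C\sum_{d\in\mathbb Z}\min(c2^{d/4},2^{-\sigma d})\le\tfrac12$$
for small $c$, and the selected atoms form a Riesz sequence. A set with $N_j\le c2^{j/2}$ remains a Riesz sequence when one new atom of high level is added, so it is incomplete. □

**Example 1.** The Daubechies wavelet with filter length $2M$ satisfies our assumptions, as does the Haar wavelet, for which $M=1$. In the Haar case $\gamma^*(1)=7/9$. Every function in $H^1(\mathbb R)$ is therefore the sum of a Haar series and a local cosine series, each with at most $2^{0.78j}$ terms per block, on a support chosen in advance. With $O(2^{0.77j})$ terms, a generic function in $H^1(\mathbb R)$ has no such expansion on any support.

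## 3. Conclusion

For compactly supported wavelets and smooth local cosines, the exponent $1/2$ in (1) marks more than the limit of a recovery method. Above it, sparsity places no restriction on Schwartz signals, and sparse subdictionaries can be complete. For finite smoothness $s$ the transition occurs at $\gamma^*(s)$, which depends on the bases only through the number of vanishing moments. At the level of exponents, adapting the support to a generic signal gains nothing.

Our representations rely on cancellation between large coefficients, and we do not claim that a pursuit algorithm finds them. We have not decided the endpoint $s=s^*$, or whether a complete subdictionary can have $N_j=O(2^{j/2})$.

## Appendix A. Proofs of the lemmata

*Proof of Lemma 1.* Write $G=\hat g_{0,m}$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_n|\langle f,g_{n,m}\rangle|^2=\int_0^1\Big|\sum_k(\hat f\,\overline G)(\xi+k)\Big|^2d\xi\le\sup_\xi\sum_k|G(\xi+k)|\cdot\int|\hat f|^2|G|.$$
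Since $G=2^{-1/2}(\hat g(\cdot-\omega_m)+\hat g(\cdot+\omega_m))$ and $\hat g$ is a Schwartz function, (2) follows. Summing (2) with $b=2|s|+2$ gives
$$\sum_{n,m}(1+m)^{2s}|\langle f,g_{n,m}\rangle|^2\le C\|f\|_{H^s}^2$$
for every real $s$. The reverse inequality follows by duality from the inequality for $-s$.

Suppose that only finitely many of the numbers $c_m=\int g_{0,m}$ are nonzero, and let $p(x)=\sqrt2\sum_mc_m\cos(2\pi\omega_mx)$. Expanding the indicator function of $[-2,3]$ gives
$$1=\sum_{n=-1}^1g(x-n)p(x-n)\qquad(0<x<1).$$
The functions $g(x\pm1)$ vanish to infinite order at $x=\frac12$. Hence so do $gp-1$ and $g^2-1$, and therefore also $p^2-1$. Since $p$ is analytic, $p^2\equiv1$. This contradicts $p(1)=0$. □

*Proof of Lemma 2.* Choose $0<\eta<\alpha/2$ with $1-\alpha+4\eta\le\beta$, and an integer $r$ with $A_1:=r\eta^2>A$. Take an integer $q$ so large that
$$q^\eta\ge8,\qquad d:=\lfloor q^\alpha/r\rfloor\ge q^{\alpha-\eta}.$$
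Let $\mu$ be the law of $\sum_{k\ge1}q^{-k}Y_k$, where the $Y_k$ are independent and each is a sum of $r$ independent uniform variables on $\{0,\dots,d-1\}$. There are at most $q^\alpha$ possible digits. So $\operatorname{supp}\mu\subset[0,1]$ is covered by $C2^{\alpha l}$ intervals of length $2^{-l}$. Moreover,
$$|\hat\mu(\xi)|=\prod_{k\ge1}\left|\frac{\sin(\pi dq^{-k}\xi)}{d\sin(\pi q^{-k}\xi)}\right|^r.$$

Every factor is at most $1$. The $k$th factor is at most $q^{-r\eta}$ if $\operatorname{dist}(q^{-k}\xi,\mathbb Z)>q^{2\eta-\alpha}$. If $0\le\xi<q^L$ and $|\hat\mu(\xi)|>q^{-A_1L}$, this happens for at most $\eta L$ of the indices $k\le L$. For each other $k\le L$, the coefficient of $q^{k-1}$ in the base $q$ expansion of $\lfloor\xi\rfloor$ lies in a fixed set of at most $4q^{1-\alpha+2\eta}$ digits. The number of possible values of $\lfloor\xi\rfloor$ is thus at most
$$2^Lq^{\eta L}\big(4q^{1-\alpha+2\eta}\big)^L\le q^{\beta L}.$$
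Hence $\hat\mu$ has property (c) with exponent $A_1$.

Let $b=\mu*\mathbf 1_{[0,1]}$. This function is bounded, is supported in $[0,2]$, and is locally constant off $\operatorname{supp}\mu+\{0,1\}$. Also $\int b=1$ and $|\hat b|\le|\hat\mu|$. Let $X$ be the linear span of those functions $b(2^i(\cdot-x_0))$, with $i\ge0$ and $x_0\in\mathbb R$, that are supported in $[-\lambda-1,\lambda+1]$. Convolving $\psi$ with $2^ib(2^i\cdot)$ shows that $\psi$ lies in the $L^2$-closure of $X$.

Only finitely many $\phi_k$ meet this interval. A continuous linear map into a finite dimensional space has the same range on $X$ as on its closure. So there is $\Psi\in X$ with
$$\langle\Psi,\phi_k\rangle=0\quad(k\in\mathbb Z),\qquad\int x^M\Psi=\int x^M\psi\ne0.$$
The function $\hat\Psi$ vanishes at $0$ to order at most $M$, which gives (b).

The function $\Psi$ is locally constant off a compact set covered by $C2^{\alpha l}$ intervals of length $2^{-l}$. Since $\int\psi=0$, we have $\langle\Psi,\psi_{l,k}\rangle=0$ unless $2^{-l}[k-\lambda,k+\lambda]$ meets this set. This gives (a).

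Finally, $|\hat\Psi(\xi)|\le C\max_{0\le i\le i_0}|\hat\mu(2^{-i}\xi)|$ for some $i_0$. As $A_1>A$, property (c) follows for large $R$, and it is trivial for bounded $R$. □

*Proof of Lemma 3.* Write $w=Wu=w_{<l}+w_{\ge l}$ according to levels. The tail $w_{\ge l}$ vanishes off the union $\Omega_l$ of the intervals $2^{-j}[k-\lambda,k+\lambda]$ with $j\ge l$ and $\langle u,\psi_{j,k}\rangle\ne0$. Hence
$$|\Omega_l\cap[-R,R]|\le C2^{-(1-\alpha)l},\qquad\|w_{\ge l}\|_2\le C2^{-Ml}.$$

*Local averages.* Let $\mathcal V$ be the finite dimensional space of continuous functions on $[0,1]$ whose $M$th derivative is the restriction of an element of $V_0$. Choose functions $\chi_i\in C_c^\infty(0,1)$ biorthogonal to a basis of $\mathcal V$. Let $\mathcal X_l$ consist of the functions $2^l\chi_i(2^l\cdot-k)$ associated with the dyadic intervals $\Delta=2^{-l}[k,k+1]\subset[-R,R]$. Put
$$a_l=\max_{\chi\in\mathcal X_l}|\langle w,\chi\rangle|.$$
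The $M$th derivative of $w_{<l}$ belongs to $V_l$, so on each $\Delta$ the function $w_{<l}$ is a rescaled element of $\mathcal V$. Equivalence of norms on $\mathcal V$ gives
$$\sup_\Delta|w_{<l}|\le C_0a_l+\frac{C_0}{|\Delta|}\int_{\Delta\cap\Omega_l}|w-w_{<l}|.\tag{12}$$

As in a Calderón–Zygmund decomposition, call $\Delta$ *good* if $|\Delta\cap\Omega_l|\le|\Delta|/(2C_0)$. Let $\Omega_l^*$ be the union of $\Omega_l\cap[-R,R]$ and the intervals that are not good. Then $|\Omega_l^*|\le C2^{-(1-\alpha)l}$. On a good interval, the term $w_{<l}$ in the integral in (12) can be absorbed into the left side:
$$\sup_\Delta|w_{<l}|\le2C_0a_l+\frac{2C_0}{|\Delta|}\int_{\Delta\cap\Omega_l}|w|.$$
Since $w=w_{<l}$ off $\Omega_l$, every measurable $E\subset[-R,R]$ satisfies
$$\int_E|w|\le C|E|a_l+C\int_{\Omega_l^*}|w|.\tag{13}$$
Using (12) on all intervals and then the Cauchy–Schwarz inequality, we also get
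$$\int_E|w|\le C|E|a_l+C|E|^{1/2}2^{-Ml}.\tag{14}$$

Put $\Omega_0^*=[-R,R]$. Apply (13) with $E=\Omega_{l-L}^*$ for $l=L,\dots,J-L$, and then (14) with $E=\Omega_{J-L}^*$ and $l=J$. There are only $t$ steps, so
$$\|w\|_{L^1[-R,R]}\le C2^L\Big(\max_l2^{-(1-\alpha)l}a_l+2^{-\tau J}\Big).\tag{15}$$

*Passage to cosine coefficients.* For $\chi\in\mathcal X_l$ and $0\le i<M$, put $b_i=\int x^i\chi$, so that $|b_i|\le C$. The function $\chi-\sum_ib_i\varphi_i$ has $M$ vanishing moments. It therefore equals $(-1)^M\zeta^{(M)}$ for a smooth $\zeta$ supported in $[-R,R]$. Consequently
$$\langle w,\chi\rangle=\sum_ib_i\langle w,\varphi_i\rangle+\sum_{n=-R-1}^{R}\sum_{m\ge0}\langle u,g_{n,m}\rangle\langle g_{n,m},\zeta\rangle.$$
For each integer $\kappa\ge0$, the derivatives of $\zeta$ up to order $M+\kappa$ have $L^1$ norm at most $C_\kappa2^{\kappa l}$. Integration by parts gives
$$|\langle g_{n,m},\zeta\rangle|\le C_\kappa2^{\kappa l}(1+m)^{-M-\kappa}.$$

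Let $A_l$ have the entries $(1+m)^M\langle g_{n,m},\zeta\rangle$ for $m<2^{l+L}$, with one row for each $\chi\in\mathcal X_l$. The case $\kappa=0$ shows that these entries are bounded. With $\kappa\ge\tau t$, the Cauchy–Schwarz inequality bounds the contribution of $m\ge2^{l+L}$ by $C2^{-\kappa L}\le C2^{-\tau J}$. Thus
$$a_l\le\|A_ly(u)\|_\infty+C\max_i|\langle w,\varphi_i\rangle|+C2^{-\tau J}.$$
Inserting this in (15) proves (3). □

## References

[1] B. Adcock, A. C. Hansen, C. Poon, and B. Roman. Breaking the coherence barrier: a new theory for compressed sensing. *Forum Math. Sigma*, 5:e4, 2017.

[2] L. Borup, R. Gribonval, and M. Nielsen. Beyond coherence: Recovering structured time-frequency representations. Report R-2007-21, Aalborg University, 2007.

[3] B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*, 35(3):79–118, 1985.

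[4] D. L. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inform. Theory*, 47(7):2845–2862, 2001.

[5] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 49(3):906–931, 1989.

[6] E. Hernández and G. Weiss. *A first course on wavelets*. CRC Press, Boca Raton, FL, 1996.

[7] G. Kozma and A. Olevskiĭ. Menshov representation spectra. *J. Anal. Math.*, 84:361–393, 2001.

[8] A. Kulikov, F. Nazarov, and M. Sodin. Fourier uniqueness and non-uniqueness pairs. arXiv:2306.14013, 2023.

[9] C. Li and B. Adcock. Compressed sensing with local structure: uniform recovery guarantees for the sparsity in levels class. arXiv:1601.01988, 2016.

[10] C. A. Mosquera and P. Shmerkin. Self-similar measures: asymptotic bounds for the dimension and Fourier decay of smooth images. arXiv:1710.06812, 2017.

[11] D. Radchenko and M. Viazovska. Fourier interpolation on the real line. *Publ. Math. Inst. Hautes Études Sci.*, 129:51–81, 2019.

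[12] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61(8):1025–1045, 2008.
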